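# Polyhedral Normal Forms and Tilt Stability for Nonlinear Programs under Relaxed Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the relaxed constant rank constraint qualification (RCRCQ), the pointbased test for tilt stability found by Chieu, Trang and Yen [arXiv:2508.06927] coincides with the test for a quadratic program over a polyhedral cone. This paper asks whether the two programs differ only by a change of variables. We prove that a stationary point satisfying RCRCQ is a tilt-stable local minimizer if and only if a local $C^1$ diffeomorphism turns the program into a strongly convex quadratic program. Equivalently, a local $C^{1,1}$ diffeomorphism turns it into the minimization of a strongly convex function over a polyhedral cone. The attainable moduli of strong convexity give the exact bound of tilt stability. Examples show that $C^{1,1}$ cannot be replaced by $C^2$, and that RCRCQ cannot be replaced by the Mangasarian–Fromovitz condition. We also obtain a pointbased characterization of $C^2$-cone reducibility under RCRCQ.

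**Keywords** Tilt stability · Relaxed constant rank constraint qualification · Morse lemma · Hidden convexity · Cone reducibility

**Mathematics Subject Classification** 49J53 · 90C31 · 90C46

## 1 Introduction

A local minimizer is tilt-stable, in the sense of Poliquin and Rockafellar [18], if it stays locally unique and moves in a Lipschitz way when a small linear term is added to the objective. The model case is the minimizer of a strongly convex function. For continuously prox-regular functions, tilt stability is equivalent to variational strong convexity [11, 18, 19]; see [4] for a recent account. That property identifies a localization of the subdifferential graph with one coming from a strongly convex function. It makes neither the objective nor the feasible set convex.

For nonlinear programs (NLPs), pointbased second-order characterizations of tilt stability were obtained for linear constraints in [18] and under the linear independence constraint qualification (LICQ) in [17]. Gfrerer and Mordukhovich [8] treated several degenerate settings, including Janin's constant rank constraint qualification (CRCQ) [9]. Chieu, Trang and Yen [7] extended the CRCQ result to the relaxed condition RCRCQ of Minchenko and Stakhovski [15]. Their test uses one arbitrary Lagrange multiplier. It is exactly the test of [18] for the quadratic program formed from the Hessian of the Lagrangian and the linearized constraints.

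Under LICQ this coincidence has a simple reason: the active constraints can be taken as coordinates. With strict complementarity and a nonsingular reduced Hessian, the Morse lemma then gives a normal form for the whole program [10]. Earlier work on constant rank conditions gives less. Lu showed that a CRCQ system can be rewritten to satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) [12], and that RCRCQ becomes CRCQ on the manifold of equality constraints [13]; see [3] for further reductions to MFCQ. The second-order theory in [1, 2, 7] constructs feasible arcs, one direction at a time. This leads to the question studied here: *is a tilt-stable program satisfying RCRCQ a strongly convex, linearly constrained program written in curvilinear coordinates?*

The answer is affirmative for coordinates of class $C^{1,1}$ and negative for coordinates of class $C^2$. Our approach is to state what is required of the coordinates as pointwise affine conditions. Solutions for subsystems can then be glued by a partition of unity on the sphere of directions, a standard device in differential analysis. The main step is to linearize, together with the constraints, the difference between the objective and an augmented Lagrangian. This yields a Morse lemma that needs neither LICQ nor strict complementarity.

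Section 2 collects the tools. Section 3 constructs the coordinates and determines when the feasible set is $C^2$-cone reducible. Section 4 contains the main results, Theorems 4.1 and 4.2, and examples showing that they are sharp. Section 5 lists two open questions.

## 2 Preliminaries

Throughout, $X$ is a finite-dimensional Euclidean space, $P_V$ is the orthogonal projection onto a subspace $V$, and $A^*$ is the transpose of $A$. A mapping is of class $C^{1,1}$ if its derivative is locally Lipschitz. A *quadratic mapping* is one whose components are quadratic forms. A function $F$ with values in $\mathbb R\cup\{\infty\}$ is *$\sigma$-convex near $0$* if $F-\frac\sigma2\|\cdot\|^2$ is convex on a ball around $0$.

Consider the program
$$
\text{minimize }\ \varphi(x)\quad\text{subject to}\quad q_i(x)=0\ (i\in E),\quad q_i(x)\le0\ (i\in I),\tag{2.1}
$$
where $E,I$ are disjoint finite sets and $\varphi,q_i:\mathbb R^n\to\mathbb R$ are of class $C^2$. Let $\Gamma$ be the feasible set, $\delta_\Gamma$ its indicator function, $f:=\varphi+\delta_\Gamma$, and $\mathcal L(x,\lambda):=\varphi(x)+\sum_i\lambda_iq_i(x)$. Fix $\bar x\in\Gamma$ and put
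$$
I(\bar x):=\{i\in I\mid q_i(\bar x)=0\},\qquad a_i:=\nabla q_i(\bar x),\qquad c:=\nabla\varphi(\bar x).
$$
The linearized cone and the critical cone are
$$
T:=\{z\mid\langle a_i,z\rangle=0\ (i\in E),\ \langle a_i,z\rangle\le0\ (i\in I(\bar x))\},\qquad K:=T\cap\{c\}^\perp.
$$

A vector $\lambda$ is *complementary* if $\lambda_i\ge0$ and $\lambda_iq_i(\bar x)=0$ for $i\in I$. We then write $I^+(\lambda):=\{i\in I\mid\lambda_i>0\}$. The multiplier set $\Lambda(\bar x)$ consists of the complementary $\lambda$ with $c+\sum_i\lambda_ia_i=0$. The point $\bar x$ is *stationary* if $\Lambda(\bar x)\ne\emptyset$. In that case $\langle c,\cdot\rangle\ge0$ on $T$, and we put
$$
I^+:=\bigcup_{\lambda\in\Lambda(\bar x)}I^+(\lambda),\qquad S:=\{w\mid\langle a_i,w\rangle=0\ (i\in E\cup I^+)\}.
$$

**Definition 2.1** ([15, 18]).

(i) RCRCQ holds at $\bar x$ if, for every $J\subset I(\bar x)$, the rank of $\{\nabla q_i(x)\mid i\in E\cup J\}$ is constant near $\bar x$.

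(ii) The point $\bar x$ is a *tilt-stable local minimizer with modulus $\kappa>0$* if, for some $\gamma>0$, the mapping
$$v\mapsto\operatorname{argmin}\{f(x)-\langle v,x\rangle\mid\|x-\bar x\|\le\gamma\}$$
is single-valued and $\kappa$-Lipschitz near $0$ and takes the value $\bar x$ at $0$. The infimum of these moduli is the *exact bound* $\operatorname{tilt}(\varphi,q,\bar x)$.

**Theorem 2.1** ([7, Theorem 4.1]). *Let RCRCQ hold at $\bar x$, let $\lambda\in\Lambda(\bar x)$, and let $\kappa>0$. Then $\bar x$ is a tilt-stable local minimizer with every modulus $\kappa'>\kappa$ if and only if $\langle w,\nabla_x^2\mathcal L(\bar x,\lambda)w\rangle\ge\kappa^{-1}\|w\|^2$ for all $w\in S$.*

**Lemma 2.1** ([8, Proposition 4.3]). *Let RCRCQ hold at a stationary point $\bar x$. Then some $\lambda\in\Lambda(\bar x)$ has $I^+(\lambda)=I^+$. Moreover, $K=T\cap S$, and some $w\in K$ has $\langle a_i,w\rangle<0$ for all $i\in I(\bar x)\setminus I^+$. In particular, $K-K=S$.*

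**Definition 2.2.** A *chart* at $\bar x$ is a $C^1$ mapping $\Phi$ defined near $\bar x$ with $\Phi(\bar x)=0$ and $\nabla\Phi(\bar x)=\mathrm{Id}$. It is *linearizing* if the following hold for all $x$ near $\bar x$:

- $q_i(x)=0$ for all $i\in E$ if and only if $\langle a_i,\Phi(x)\rangle=0$ for all $i\in E$;
- in that case, $\operatorname{sgn}q_i(x)=\operatorname{sgn}\langle a_i,\Phi(x)\rangle$ for all $i\in I(\bar x)$.

Thus a linearizing chart maps $\Gamma$ locally onto $T$ and preserves active index sets. A chart of class $C^1$, $C^{1,1}$ or $C^2$ has a local inverse of the same class. Every local diffeomorphism becomes a chart after composition with an affine bijection, so the normalization matters only for moduli.

The next statement is the classical rank theorem in the form we need.

**Lemma 2.2.** *Let $p_1,\dots,p_m$ be $C^2$ functions vanishing at $0\in X$, and let the family of their gradients have constant rank near $0$. Put $V:=\operatorname{span}\{\nabla p_i(0)\}$. Then there is a $V$-valued mapping $\eta$ such that $\Psi:=P_{V^\perp}+\eta$ is a $C^2$ chart at $0$ and, near $0$,*
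$$p_i=g_i\circ\eta,\qquad\text{where } g_i:=p_i\circ\Psi^{-1}|_V.$$
*Moreover, $\eta(x)=0$ if and only if all $p_i(x)=0$.*

*Proof.* Let $\{\nabla p_i(0)\mid i\in B\}$ be a basis of $V$. Define $\eta(x)\in V$ by $\langle\nabla p_i(0),\eta(x)\rangle=p_i(x)$ for $i\in B$. Then $\nabla\eta(0)=P_V$, and $p_i\circ\Psi^{-1}=\langle\nabla p_i(0),\cdot\rangle$ for $i\in B$. By the rank assumption, the gradient of every $p_j\circ\Psi^{-1}$ stays in $V$. Hence $p_j(\Psi^{-1}(z))$ depends only on $P_Vz$. Since $P_V\Psi=\eta$, the assertions follow. $\square$

**Lemma 2.3.** *Let $p$ be $C^1$ near $0\in X$, with $p(0)=0$ and $b:=\nabla p(0)$. Suppose that $b\ne0$ or $p\equiv0$. If a chart $\Theta$ at $0$ satisfies $\langle b,\Theta(x)\rangle=0$ whenever $p(x)=0$, then $\operatorname{sgn}p=\operatorname{sgn}\langle b,\Theta\rangle$ near $0$.*

*Proof.* Let $b\neq0$. For small fixed $\varepsilon>0$ and all $x$ near $0$, both $p(x+tb)$ and $\langle b,\Theta(x+tb)\rangle$ increase strictly in $t\in[-\varepsilon,\varepsilon]$, and the first changes sign there. Its zero is a zero of the second, so their signs agree at $t=0$. $\square$

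A *cutoff* is a $C^\infty$ function $\chi$ on $X\setminus\{0\}$ that is positively homogeneous of degree $0$. Its support is taken in $X\setminus\{0\}$. Suppose that each unit vector $\omega$ is assigned an open cone $O_\omega\subset X\setminus\{0\}$ containing it. A partition of unity on the sphere gives finitely many unit vectors $\omega_k$ and cutoffs $\chi_k$ with $\sum_k\chi_k=1$ and $\operatorname{supp}\chi_k\subset O_{\omega_k}$. We call this a *conic partition*. By compactness, a linear form without zeros in $O_{\omega_k}$ has absolute value at least $\delta\|x\|$ on $\operatorname{supp}\chi_k$, for some $\delta>0$.

**Lemma 2.4.** *Let $(\chi_k)$ be a conic partition and let $\Theta_k$ be $C^{1,1}$ charts at $0$. Then $\Theta:=\sum_k\chi_k\Theta_k$, with $\Theta(0):=0$, is a $C^{1,1}$ chart. If the $\Theta_k$ are $C^2$ with a common second-order Taylor polynomial at $0$, then $\Theta$ is $C^2$ with that Taylor polynomial.*

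*Proof.* Write $\Theta=\mathrm{Id}+\sum_k\chi_ke_k$, where $e_k:=\Theta_k-\mathrm{Id}$. We have $e_k=O(\|x\|^2)$, $\nabla e_k=O(\|x\|)$ and $\nabla^j\chi_k=O(\|x\|^{-j})$. By the product rule, $\nabla(\chi_ke_k)$ is $O(\|x\|)$ and has bounded local Lipschitz moduli off the origin. It is therefore Lipschitz on a ball.

In the second case, subtract the common Taylor polynomial instead of $\mathrm{Id}$. Then $\nabla^j(\chi_ke_k)=o(\|x\|^{2-j})$ for $j=0,1,2$. $\square$

Finally, if $p$ is $C^2$ with $p(0)=0$, and $h(w)=w+\frac12N(w)+o(\|w\|^2)$ with $N$ quadratic, then
$$
p(h(w))=\langle\nabla p(0),w\rangle+\tfrac12\big(\langle w,\nabla^2p(0)w\rangle+\langle\nabla p(0),N(w)\rangle\big)+o(\|w\|^2).\tag{2.2}
$$

## 3 Linearizing Charts under RCRCQ

We begin with inequality systems. In the next two lemmas, $p_1,\dots,p_m$ are $C^2$ functions vanishing at $0\in X$, and every subfamily of their gradients has constant rank near $0$. Put $b_i:=\nabla p_i(0)$. If $b_i=0$, then $p_i$ vanishes near $0$, so Lemma 2.3 applies to every $p_i$. A quadratic mapping $Q:X\to X$ is called *admissible* if, for each $i$,
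$$\langle w,\nabla^2p_i(0)w\rangle=\langle b_i,Q(w)\rangle\quad\text{whenever }\langle b_i,w\rangle=0.$$

**Lemma 3.1.** (i) *Given $\mu\in\mathbb R^m_+$ and $r\ge0$, put $b:=\sum_i\mu_ib_i$ and $\pi:=\sum_{\mu_i>0}(\mu_ip_i+\frac r2p_i^2)$. There is a $C^{1,1}$ chart $\Theta$ at $0$ such that, near $0$,*
$$
p_i(x)=0\ \Longrightarrow\ \langle b_i,\Theta(x)\rangle=0\qquad(i=1,\dots,m),\tag{3.1}
$$
$$
p_1(x)\le0,\dots,p_m(x)\le0\ \Longrightarrow\ \langle b,\Theta(x)\rangle=\pi(x).\tag{3.2}
$$

(ii) *For every admissible $Q$, there is a $C^2$ chart $\Theta(x)=x+\frac12Q(x)+o(\|x\|^2)$ satisfying (3.1).*

*Proof.* (i) We use induction on $m$, for all spaces $X$ at once. Let $V:=\operatorname{span}\{b_i\}$. If $V=\{0\}$, which includes $m=0$, the identity works. Suppose that $V\ne\{0\}$.

*Case 1: $V=X$.* For a unit vector $\omega$, the set $Z(\omega):=\{i\mid\langle b_i,\omega\rangle=0\}$ has fewer than $m$ elements. Let $\widetilde\Theta_\omega$ be the chart given by the induction hypothesis for $(p_i,\mu_i)_{i\in Z(\omega)}$ and $r$. Put $\Theta_\omega:=\widetilde\Theta_\omega$ if $\langle b,\omega\rangle=0$, and otherwise
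$$
\Theta_\omega(x):=\widetilde\Theta_\omega(x)+\frac{\pi(x)-\langle b,\widetilde\Theta_\omega(x)\rangle}{\langle b,\omega\rangle}\,\omega .
$$
Since $\nabla\pi(0)=b$, this is a $C^{1,1}$ chart. It satisfies (3.1) for $i\in Z(\omega)$, because the added term is orthogonal to these $b_i$.

Take a conic partition $(\chi_k,\omega_k)$ for the cones
$$O_\omega:=\{x\mid\langle b_i,x\rangle\langle b_i,\omega\rangle>0\text{ for all }i\notin Z(\omega)\},$$
and put $\Theta:=\sum_k\chi_k\Theta_{\omega_k}$. By Lemma 2.4, $\Theta$ is a $C^{1,1}$ chart. As $p_i(x)=\langle b_i,x\rangle+o(\|x\|)$, all small $x\ne0$ satisfy
$$
\chi_k(x)\ne0,\ \ i\notin Z(\omega_k)\ \Longrightarrow\ p_i(x)\langle b_i,\omega_k\rangle>0.\tag{3.3}
$$

The conclusions of (3.1) and (3.2) are affine in $\Theta(x)$. It is thus enough to verify them for $\Theta_{\omega_k}(x)$ when $\chi_k(x)\ne0$. If $p_i(x)=0$, then $i\in Z(\omega_k)$ by (3.3), which gives (3.1).

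Now let all $p_i(x)\le0$. If $\langle b,\omega_k\rangle\ne0$, then $\langle b,\Theta_{\omega_k}(x)\rangle=\pi(x)$ by construction. Suppose that $\langle b,\omega_k\rangle=0$. By (3.3), $\langle b_i,\omega_k\rangle\le0$ for all $i$, so every $i$ with $\mu_i>0$ lies in $Z(\omega_k)$. The subfamily indexed by $Z(\omega_k)$ therefore has the same $b$ and $\pi$ as the full family, and the induction hypothesis gives (3.2).

*Case 2: $V\ne X$.* Write $p_i=g_i\circ\eta$ as in Lemma 2.2. Then $\nabla g_i(0)=b_i$. Since $\eta$ is a submersion onto $V$, every subfamily of the gradients of the $g_i$ has constant rank. Case 1 provides a chart $\Theta^0$ of $V$ for the $g_i$, and
$$\Theta:=P_{V^\perp}+\Theta^0\circ\eta\tag{3.4}$$
has the required properties.

(ii) Suppose first that some $C^2$ chart $\Theta'(x)=x+\frac12Q'(x)+o(\|x\|^2)$ satisfies (3.1). By Lemma 2.3, $p_i\circ(\Theta')^{-1}$ vanishes on $\{b_i\}^\perp$ near $0$, so $Q'$ is admissible by (2.2). Hence $Q-Q'$ maps each $\{b_i\}^\perp$ into itself. The chart $\Theta'+\frac12(Q-Q')\circ\Theta'$ then satisfies (3.1) and has the prescribed expansion. At each stage of the induction, it therefore suffices to find one $C^2$ chart satisfying (3.1).

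For $V=\{0\}$, take the identity. In Case 1, the induction hypothesis gives $C^2$ charts for the subfamilies $Z(\omega)$, all with Taylor polynomial $x+\frac12Q(x)$. Glue them as above, without the correction term, and use Lemma 2.4. In Case 2, write $\Psi^{-1}(w)=w+\frac12N(w)+o(\|w\|^2)$. By (2.2), the mapping $P_V(Q+N)|_V$ is admissible for the $g_i$. So $\Theta^0$, and with it (3.4), can be chosen of class $C^2$. $\square$

**Lemma 3.2.** *If the space $R:=\{\nu\in\mathbb R^m\mid\sum_i\nu_ib_i=0\}$ has dimension at most $2$, then an admissible $Q$ exists.*

*Proof.* Regard the $b_i$ as linear forms. For a space $U$ of linear forms, let $U^2$ be the span of the products of two elements of $U$. Put $H_i(w):=\langle w,\nabla^2p_i(0)w\rangle$, and $H_\nu:=\sum_i\nu_iH_i$ for $\nu\in R$. Lemma 2.2, applied to $\{p_i\mid\nu_i\ne0\}$, writes $\sum_i\nu_ip_i$ as $g\circ\eta$ with $\nabla g(0)=0$. Consequently,
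$$H_\nu\in\big(\operatorname{span}\{b_i\mid\nu_i\ne0\}\big)^2.\tag{3.5}$$

Let $\mathcal N$ be the space of mappings on $R$ of the form $\nu\mapsto\sum_i\nu_ib_i\ell_i$, where the $\ell_i$ are linear forms. It suffices to show that $\nu\mapsto H_\nu$ belongs to $\mathcal N$. Indeed, the vector $\big((H_i-b_i\ell_i)(w)\big)_i$ is then orthogonal to $R$, so it lies in the range of $z\mapsto(b_i(z))_i$. A linear right inverse on this range produces $Q(w)$.

For $\dim R\le1$, the claim follows from (3.5). Let $\dim R=2$, and discard the indices $i$ for which $\nu_i$ vanishes on $R$. Group the others into classes according to proportionality of the functionals $\nu\mapsto\nu_i$ on $R$. On a class $C$, write $\nu_i=t_i\beta_C(\nu)$ with $t_i\ne0$, and put $s_C:=\sum_{i\in C}t_ib_i$.

Let $U_0$ be the span of all $s_C$. Let $U_C$ be the span of the $b_i$, $i\in C$, with one index omitted. The spaces $U_0$ and $U_C$ together span all remaining $b_i$. Their sum is direct, because every linear relation among the $b_i$ is proportional to $(t_i)$ on each class.

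If $i$ and $j$ lie in different classes, then $\nu_i,\nu_j$ form a basis of the dual of $R$. Hence $\nu\mapsto\beta(\nu)b_ib_j$ belongs to $\mathcal N$ for every linear functional $\beta$ on $R$. Every product $s_Cb_j$ is a combination of such products $b_ib_j$. This is clear for $j\notin C$. For $j\in C$, use a relation $\sum_D\beta_D(\nu)s_D=0$ with $\beta_C(\nu)\ne0$.

Modulo $\mathcal N$, only the components $H_\nu^C\in U_C^2$ of $H_\nu$ remain. By (3.5), $H_\nu^C=0$ whenever $\beta_C(\nu)=0$. Thus $H_\nu^C$ is $\beta_C(\nu)$ times a fixed element of $U_C^2$, and this mapping belongs to $\mathcal N$. $\square$

We now return to (2.1). The identity (3.6) below is what allows the objective to be treated in Section 4.

**Theorem 3.1.** *Let RCRCQ hold at $\bar x$. For every complementary $\lambda$ and every $r\ge0$, there is a linearizing $C^{1,1}$ chart $\Phi$ such that*
$$
\Big\langle\sum_i\lambda_ia_i,\Phi(x)\Big\rangle=\sum_{i\in E\cup I^+(\lambda)}\Big(\lambda_iq_i(x)+\frac r2q_i(x)^2\Big)\quad\text{for all }x\in\Gamma\text{ near }\bar x.\tag{3.6}
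$$

*Proof.* Assume that $\bar x=0$. As in [13], we restrict the inequalities to the manifold $M:=\{x\mid q_i(x)=0\ (i\in E)\}$. Apply Lemma 2.2 to $(q_i)_{i\in E}$, and put $W:=V^\perp$ and $\zeta:=\Psi^{-1}|_W$. Near $0$ we have $M=\eta^{-1}(0)$, and $x=\zeta(P_Wx)$ on $M$.

For $i\in I(\bar x)$, let $p_i:=q_i\circ\zeta$, so that $b_i=P_Wa_i$. The range of $\nabla\zeta(w)$ is contained in $\{\nabla q_i(\zeta(w))\mid i\in E\}^\perp$ and has the same dimension, so the two spaces coincide. For $J\subset I(\bar x)$, it follows that
$$
\operatorname{rank}\{\nabla p_i(w)\}_{i\in J}=\operatorname{rank}\{\nabla q_i(\zeta(w))\}_{i\in E\cup J}-\operatorname{rank}\{\nabla q_i(\zeta(w))\}_{i\in E}.
$$
This number is constant by RCRCQ. Let $\Theta$ be the chart of $W$ given by Lemma 3.1(i) with $\mu_i=\lambda_i$, and put
$$\Phi:=\Theta\circ P_W+\eta.\tag{3.7}$$

This is a $C^{1,1}$ chart, and $\Phi(x)\in W$ exactly when $x\in M$. For $x\in M$, we have $q_i(x)=p_i(P_Wx)$ and $\langle a_i,\Phi(x)\rangle=\langle b_i,\Theta(P_Wx)\rangle$. By (3.1) and Lemma 2.3, $\Phi$ is linearizing. On $\Gamma$, the terms of (3.6) with $i\in E$ vanish on both sides, and what remains is (3.2). $\square$

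Recall from [5] that $\Gamma$ is *$C^2$-cone reducible* at $\bar x$ if it is locally the preimage of a pointed closed convex cone under a $C^2$ submersion vanishing at $\bar x$. By completing the submersion to a diffeomorphism, or conversely by factoring out the lineality space, this is equivalent to the existence of a $C^2$ chart mapping $\Gamma$ locally onto a closed convex cone. That cone must be the tangent cone of $\Gamma$ at $\bar x$, which is $T$ under RCRCQ.

**Theorem 3.2.** *Let RCRCQ hold at $\bar x$. The following assertions are equivalent:*

(i) *$\Gamma$ is $C^2$-cone reducible at $\bar x$.*

(ii) *There is a quadratic mapping $Q:\mathbb R^n\to\mathbb R^n$ such that, for every $i\in E\cup I(\bar x)$,*
$$
\langle w,\nabla^2q_i(\bar x)w\rangle=\langle a_i,Q(w)\rangle\quad\text{for all }w\in T\cap\{a_i\}^\perp.\tag{3.8}
$$

*Both hold if $T$ has at most $\dim T-\dim(T\cap-T)+2$ facets.*

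*Proof.* Assume that $\bar x=0$, and let $\Phi$ be a linearizing chart from Theorem 3.1.

(i)$\Rightarrow$(ii). Let $h(z)=z-\frac12Q(z)+o(\|z\|^2)$ be the inverse of a $C^2$ chart mapping $\Gamma$ locally onto $T$. The chart $\Upsilon:=\Phi\circ h$ maps $T$ locally onto itself. So $\nabla\Upsilon(z)$ maps the tangent cone of $T$ at $z$ onto the tangent cone at $\Upsilon(z)$. There are only finitely many such cones, they are closed, and $\nabla\Upsilon(z)\to\mathrm{Id}$. Hence the two cones coincide for all small $z\in T$.

For $z\in T$, we have $\langle a_i,z\rangle=0$ exactly when $a_i$ is normal to $T$ at $z$. Thus $z$ and $\Upsilon(z)$ have the same active indices. It follows that $q_i(h(tw))=0$ for $w\in T\cap\{a_i\}^\perp$ and small $t>0$. Now (2.2) gives (3.8).

(ii)$\Rightarrow$(i). Let $W:=\operatorname{span}T$ and $E':=\{i\in E\cup I(\bar x)\mid a_i\perp W\}$. Let $J\subset I(\bar x)$ consist of one defining index for each facet of $T$. Then $W=\{a_i\mid i\in E'\}^\perp$ and $T=\{z\in W\mid\langle a_i,z\rangle\le0\ (i\in J)\}$. Since $\Phi$ is linearizing, $\Gamma$ is described near $0$ by
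$$q_i=0\ (i\in E'),\qquad q_i\le0\ (i\in J).$$
This system also satisfies RCRCQ. Form $\zeta$ and $(p_i)_{i\in J}$ for it as in the proof of Theorem 3.1, and write $\zeta(w)=w+\frac12N(w)+o(\|w\|^2)$.

A quadratic form vanishing on a convex cone vanishes on its span. So (3.8) holds on $W$ for $i\in E'$, and on $W\cap\{a_i\}^\perp$ for $i\in J$. For $i\in E'$ we have $q_i\circ\zeta=0$, so (2.2) shows that $Q+N$ maps $W$ into $W$. For $i\in J$, (2.2) shows that $(Q+N)|_W$ is admissible for the $p_i$. Lemma 3.1(ii), Lemma 2.3 and (3.7) now give a $C^2$ chart mapping $\Gamma$ locally onto $T$.

Finally, the vectors $P_Wa_i$, $i\in J$, have rank $\dim T-\dim(T\cap-T)$. Under the stated bound on $|J|$, Lemma 3.2 supplies an admissible mapping, and the same construction applies. $\square$

**Remark 3.1.** Condition (3.8) is a finite system of linear equations for the coefficients of $Q$. For each fixed $w\in T$, the rank theorem gives a vector $Q(w)$ satisfying the equations active at $w$. This is the fact behind the multiplier independence in [7, Theorem 3.1]. Cone reducibility asks that this vector can be chosen quadratically in $w$.

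Convex sets that are not $C^2$-cone reducible appear in [14, 16], as epigraphs of functions that are not $C^2$. The next example has convex quadratic data and satisfies CRCQ. It shows that the facet bound in Theorem 3.2 is sharp.

**Example 3.1.** In $\mathbb R^3$, let $a_i:=(\cos\frac{i\pi}3,\sin\frac{i\pi}3,-1)$, $\bar x:=0$, and
$$q_i(x):=\langle a_i,x\rangle\le0\quad(i=1,\dots,5),\qquad q_6(x):=\langle a_6,x\rangle+\|x\|^2\le0.$$
So $\Gamma$ is the intersection of five half-spaces and a ball. Any three $a_i$ are linearly independent, so every subfamily of gradients has constant rank near $0$. The cone $T$ is pointed and three-dimensional, with six facets.

Suppose that $Q$ satisfies (3.8). For $i\le5$, it maps the plane $\Pi_i:=\{a_i\}^\perp$ into itself. On $\Pi_i$, the homogeneous cubic mapping $w\times Q(w)$ vanishes along the four distinct lines $\Pi_i\cap\Pi_j$, where $j\le5$ and $j\ne i$. It therefore vanishes on $\Pi_i$. A cubic vanishing on five distinct planes is zero, so $Q(w)$ is always parallel to $w$. (This is an instance of a known property of generic hyperplane arrangements [20].)

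Hence $\langle a_6,Q(w)\rangle=0$ on $\Pi_6$, whereas (3.8) requires the value $2\|w\|^2$. Thus $\Gamma$ is not $C^2$-cone reducible at $0$.

## 4 Normal Forms and Tilt Stability for NLPs under RCRCQ

For $\lambda\in\Lambda(\bar x)$ and $r\ge0$, define the quadratic model
$$
\psi(z):=\varphi(\bar x)+\langle c,z\rangle+\tfrac12\langle z,Gz\rangle,\qquad G:=\nabla^2_x\mathcal L(\bar x,\lambda)+r\sum_{i\in E\cup I^+(\lambda)}a_ia_i^*.
$$
For $r=0$, minimizing $\psi$ over $T$ is locally the subproblem of sequential quadratic programming at $(\bar x,\lambda)$. Our first main result is a Morse lemma with this model as its normal form.

**Theorem 4.1.** *Let RCRCQ hold at $\bar x$, and let $\lambda\in\Lambda(\bar x)$ and $r\ge0$.*

(i) *There are a linearizing $C^{1,1}$ chart $\Phi$ and a $C^{1,1}$ function $\rho$, defined near $0\in\mathbb R^n$, such that*
$$\varphi(\Phi^{-1}(z))=\psi(z)+\rho(z)\quad\text{for all }z\in T\text{ near }0.\tag{4.1}$$
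*Here $\rho(0)=0$, $\nabla\rho(0)=0$, and the Lipschitz constant of $\nabla\rho$ on $\{\|z\|\le s\}$ tends to $0$ as $s\downarrow0$.*

(ii) *If $\langle w,\nabla_x^2\mathcal L(\bar x,\lambda)w\rangle>0$ for all $w\in K\setminus\{0\}$, then there is a linearizing $C^1$ chart $\widehat\Phi$ such that*
$$\varphi(\widehat\Phi^{-1}(z))=\psi(z)\quad\text{for all }z\in T\text{ near }0.$$
*It can be chosen of class $C^{1,1}$ if the Hessians of $\varphi$ and the $q_i$ are Lipschitz near $\bar x$.*

*Proof.* (i) The augmented Lagrangian
$$\mathcal L_r:=\varphi+\sum_{i\in E\cup I^+(\lambda)}\Big(\lambda_iq_i+\frac r2q_i^2\Big)$$
has value $\varphi(\bar x)$, gradient $0$ and Hessian $G$ at $\bar x$. Let $\Phi$ be given by Theorem 3.1, and put $h:=\Phi^{-1}$. Since $\sum_i\lambda_ia_i=-c$, identity (3.6) says that $\varphi=\langle c,\Phi\rangle+\mathcal L_r$ on $\Gamma$ near $\bar x$. So (4.1) holds with
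$$\rho(z):=\mathcal L_r(h(z))-\varphi(\bar x)-\tfrac12\langle z,Gz\rangle.$$

This function is $C^{1,1}$ and vanishes at $0$ together with its gradient. Almost everywhere,
$$
\nabla^2\rho(z)=\nabla h(z)^*\nabla^2\mathcal L_r(h(z))\nabla h(z)-G+\sum_j\partial_j\mathcal L_r(h(z))\,\nabla^2h_j(z).\tag{4.2}
$$
The matrices $\nabla^2h_j$ are bounded and $\nabla\mathcal L_r(h(z))=O(\|z\|)$. Hence (4.2) tends to $0$ as $z\to0$, which proves (i). If the Hessians of the data are Lipschitz, then (4.2) is $O(\|z\|)$.

(ii) We remove $\rho$ piece by piece. A unit vector $\omega\in T$ either has $\langle c,\omega\rangle>0$, or lies in $K$ and has $\langle\omega,G\omega\rangle>0$. Let $O_\omega$ consist of the $z\ne0$ such that

- $\langle a_i,z\rangle\ne0$ for all $i\in E\cup I(\bar x)$ with $\langle a_i,\omega\rangle\ne0$;
- $\langle Gz,\omega\rangle>0$, in case $\omega\in K$.

For $\omega\notin T$, let $O_\omega:=\mathbb R^n\setminus T$. Take a conic partition and keep the pairs $(\chi_k,\omega_k)$, $k=1,\dots,l$, with $\omega_k\in T$. Then $\sum_{k=1}^l\chi_k=1$ on $T\setminus\{0\}$.

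Starting from $\Xi_0:=\mathrm{Id}$, we construct charts $\Xi_k=\Xi_{k-1}+\tau_k\omega_k$, where the scalar function $\tau_k$ vanishes outside $\operatorname{supp}\chi_k$, such that
$$\psi\circ\Xi_k=\psi\circ\Xi_{k-1}+\chi_k\rho.\tag{4.3}$$
Put $\beta(z):=\langle c+G\Xi_{k-1}(z),\omega_k\rangle$, $\gamma:=\langle\omega_k,G\omega_k\rangle$ and $e:=\chi_k\rho$. Then (4.3) reads
$$\beta\tau_k+\tfrac\gamma2\tau_k^2=e.$$
Either $\beta(0)>0$, or $\omega_k\in K$ and $\beta(z)=\langle Gz,\omega_k\rangle+o(\|z\|)$. In both cases there are $\delta>0$ and an open cone $O\supset\operatorname{supp}\chi_k$, not containing $0$, with $\beta(z)\ge\delta\|z\|$ for small $z\in O$.

By (i), $e=o(\|z\|^2)$ and $\nabla e=o(\|z\|)$. For small $z\in O$, we can therefore define
$$D:=\sqrt{\beta^2+2\gamma e}\ \ge\ \tfrac\delta2\|z\|,\qquad\tau_k:=\frac{2e}{\beta+D}.$$
Put $\tau_k:=0$ outside $O$. This function solves the quadratic equation and is $C^1$ off the origin. On $O$,
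$$D=\beta+\gamma\tau_k,\qquad\nabla\tau_k=\frac{\nabla e-\tau_k\nabla\beta}{D}.\tag{4.4}$$
Thus $\tau_k=o(\|z\|)$ and $\nabla\tau_k=o(1)$, so $\Xi_k$ is a $C^1$ chart.

If the Hessians of the data are Lipschitz, then $e=O(\|z\|^3)$, while $\nabla e$ is $O(\|z\|^2)$ with local Lipschitz modulus $O(\|z\|)$. Assume inductively that $\Xi_{k-1}$ is $C^{1,1}$. Then $\tau_k=O(\|z\|^2)$ and $\nabla\tau_k=O(\|z\|)$. So the numerator in (4.4) is $O(\|z\|^2)$ with local Lipschitz modulus $O(\|z\|)$, and $\nabla D$ is bounded. Hence $\nabla\tau_k$ has bounded local Lipschitz moduli, and $\Xi_k$ is $C^{1,1}$.

Let $\Xi:=\Xi_l$. By (4.3), $\psi\circ\Xi=\psi+\rho$ on $T$ near $0$. For $i\in E\cup I(\bar x)$, if $\langle a_i,z\rangle=0$ and $\tau_k(z)\ne0$, then $\langle a_i,\omega_k\rangle=0$ by the choice of $O_{\omega_k}$. Hence $\langle a_i,z\rangle=0$ implies $\langle a_i,\Xi(z)\rangle=0$. By Lemma 2.3, $\Xi$ preserves the sign of each of these forms. The chart $\widehat\Phi:=\Xi\circ\Phi$ has the required properties. $\square$

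We can now answer the question of the introduction.

**Theorem 4.2.** *Let $\bar x$ be a stationary point of (2.1) at which RCRCQ holds. For $\kappa>0$, the following assertions are equivalent:*

(i) *$\bar x$ is a tilt-stable local minimizer with every modulus $\kappa'>\kappa$.*

(ii) *For each $\sigma\in(0,1/\kappa)$, there is a linearizing $C^{1,1}$ chart $\Phi$ such that $\varphi\circ\Phi^{-1}+\delta_T$ is $\sigma$-convex near $0$.*

(iii) *For each $\sigma\in(0,1/\kappa)$, there is a linearizing $C^1$ chart $\Phi$ such that $\varphi\circ\Phi^{-1}$ agrees on $T$, near $0$, with a quadratic function whose Hessian is at least $\sigma\,\mathrm{Id}$.*

(iv) *For each $\sigma\in(0,1/\kappa)$, there is a $C^1$ chart $\Phi$ such that $f\circ\Phi^{-1}$ is $\sigma$-convex near $0$.*

*Moreover, $\bar x$ is a tilt-stable local minimizer if and only if a chart as in (iv) exists for some $\sigma>0$. In that case,*
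$$
\operatorname{tilt}(\varphi,q,\bar x)=\inf\{1/\sigma\mid\sigma>0,\ f\circ\Phi^{-1}\text{ is }\sigma\text{-convex near }0\text{ for some chart }\Phi\}.
$$

*Proof.* (i)$\Rightarrow$(ii), (iii). By Lemma 2.1, choose $\lambda\in\Lambda(\bar x)$ with $I^+(\lambda)=I^+$. By Theorem 2.1, the matrix $\nabla_x^2\mathcal L(\bar x,\lambda)-\sigma\,\mathrm{Id}$ is positive definite on $S$. This subspace is the kernel of the positive semidefinite matrix $\sum_{i\in E\cup I^+}a_ia_i^*$. By the Finsler–Debreu lemma, $G-\sigma\,\mathrm{Id}$ is positive definite on $\mathbb R^n$ for large $r$.

For such $r$, the function $\psi+\rho$ in Theorem 4.1(i) is $\sigma$-convex near $0$, which gives (ii). Since $K\subset S$, Theorem 4.1(ii) gives (iii).

Each of (ii) and (iii) implies (iv), because a linearizing chart maps $\Gamma$ locally onto $T$.

(iv)$\Rightarrow$(i). Let $F:=f\circ\Phi^{-1}$ be $\sigma$-convex near $0$, and assume that $\varphi(\bar x)=0$. Fix $\lambda\in\Lambda(\bar x)$ and put $H:=\nabla_x^2\mathcal L(\bar x,\lambda)$. Let $\Phi_0$ be the chart of Theorem 4.1(i) for $r=0$, and put $\Upsilon:=\Phi\circ\Phi_0^{-1}$. Then
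$$F(\Upsilon(z))=\langle c,z\rangle+\tfrac12\langle z,Hz\rangle+o(\|z\|^2)+\delta_T(z).\tag{4.5}$$

Take $w_0,w_1\in K$, with midpoint $\bar w$. For small $t>0$, let $m_t$ be the midpoint of $\Upsilon(tw_0)$ and $\Upsilon(tw_1)$. By $\sigma$-convexity and (4.5),
$$F(m_t)\le\tfrac{t^2}4\big(\langle w_0,Hw_0\rangle+\langle w_1,Hw_1\rangle\big)-\tfrac{\sigma t^2}8\|w_0-w_1\|^2+o(t^2).$$
On the other hand, $\Upsilon^{-1}(m_t)=t\bar w+o(t)$ and $\langle c,\cdot\rangle+\delta_T\ge0$. So (4.5) gives
$$F(m_t)\ge\tfrac{t^2}2\langle\bar w,H\bar w\rangle+o(t^2).$$

Comparing the two estimates, we obtain $\langle d,Hd\rangle\ge\sigma\|d\|^2$ for $d=w_0-w_1$. By Lemma 2.1, this holds for all $d\in S$. By Theorem 2.1, $\bar x$ is tilt-stable with every modulus greater than $1/\sigma$. Letting $\sigma\uparrow1/\kappa$ proves (i).

The last argument applies to any single $\sigma>0$. Together with (i)$\Rightarrow$(iv), it proves the remaining assertions. $\square$

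**Remark 4.1.** Theorem 4.2 strengthens [7, Theorem 4.1] and [8, Theorem 7.7] from a test on the quadratic model to an equivalence with that model. After the substitution $y=G^{1/2}z$, the model becomes the projection of $-G^{-1/2}c$ onto the cone $G^{1/2}T$. Under RCRCQ, tilt-stable minimizers are therefore exactly nearest points in polyhedral cones, up to a $C^1$ change of variables.

The hypotheses of Theorem 4.1(ii) are needed even without constraints. The function $x^4$ is not equivalent to its quadratic model. The $C^2$ function $x^2+|x|^{5/2}$ is not $C^{1,1}$-equivalent to its model, since it is not of the form $x^2+O(|x|^3)$.

Example 3.1 shows that the feasible set can rule out a $C^2$ chart in Theorem 4.2(ii). The next example shows that a $C^2$ chart may fail to exist even in (iv), and even for linear constraints.

**Example 4.1.** In $\mathbb R^3$, consider
$$\text{minimize }\ x_3-x_2^2\quad\text{subject to}\quad\pm x_1-x_3\le0,\quad\pm x_2-x_3\le0.$$
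At $\bar x=0$, the multiplier $(\frac14,\frac14,\frac14,\frac14)$ shows that $S=\{0\}$. So $\bar x$ is tilt-stable by Theorem 2.1.

An explicit inverse chart of class $C^{1,1}$ is $h(z)=z+2\chi(z)\|z\|^2z/z_3$, where the cutoff $\chi$ equals $1$ on $T\setminus\{0\}$ and is supported in $\{z_3>0\}$. It preserves $T$ locally. On $T$, it turns the objective into $z_3+2\|z\|^2-z_2^2$ plus a term with Hessian $O(\|z\|)$, which is strongly convex near $0$.

Suppose now that $h(z)=z+N(z)+o(\|z\|^2)$ is of class $C^2$, with $N$ quadratic, and that $f\circ h$ is convex near $0$. Then $h^{-1}(\Gamma)$ is locally convex. At feasible points where only the constraint $h_1-h_3\le0$ is active, its Hessian is positive semidefinite on the tangent plane. Such points accumulate at $0$, and the same is true for $-h_1-h_3\le0$.

Passing to the limit with $w=(0,1,0)$ gives $\pm N_1(w)-N_3(w)\ge0$. Hence $N_3(w)\le0$. But convexity of $\varphi\circ h$ on the interior of $h^{-1}(\Gamma)$ gives $N_3(w)-1\ge0$ in the limit, a contradiction.

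The last example shows that hidden convexity does not follow from tilt stability alone. It can fail under MFCQ, even with quadratic data and the strong second-order sufficient condition at every multiplier.

**Example 4.2.** For $x=(u,t)\in\mathbb R^2\times\mathbb R^2$, let $B_1(u):=u_1^2-u_2^2$ and $B_2(u):=2u_1u_2$ be the quadratic forms of the two real Pauli matrices. Consider
$$\text{minimize }\ t_1+t_2+\tfrac32\|u\|^2\quad\text{subject to}\quad\pm B_j(u)-t_j\le0\quad(j=1,2).$$
MFCQ holds at $\bar x=0$. For every multiplier, the Lagrangian is $\frac32\|u\|^2+s_1B_1(u)+s_2B_2(u)$ with $|s_j|\le1$. Since $B_1^2+B_2^2=\|u\|^4$, this form is at least $(\frac32-\sqrt2)\|u\|^2$. The gradients with positive multipliers have the common kernel $\{t=0\}$. So the strong second-order sufficient condition holds at every multiplier. Under MFCQ, this implies tilt stability [6].

We claim that $f\circ\Phi^{-1}$ is not convex near $0$ for any $C^1$ chart $\Phi$. Suppose that it is, and put $h:=\Phi^{-1}$.

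*Step 1: rescaling.* Let $x(u):=(u,|B_1(u)|,|B_2(u)|)\in\Gamma$, $z(u):=\Phi(x(u))$, and
$$g(u):=\varphi(x(u))=\tfrac32\|u\|^2+|B_1(u)|+|B_2(u)|.$$
For small $u,u'$ and every constraint $q_i$ active at $x(u)$, convexity gives
$$
\begin{aligned}
\langle\nabla(q_i\circ h)(z(u)),\,z(u')-z(u)\rangle&\le0,\\
\langle\nabla(\varphi\circ h)(z(u)),\,z(u')-z(u)\rangle&\le g(u')-g(u).
\end{aligned}\tag{4.6}
$$
Write $z(\varepsilon u)=(\varepsilon y^\varepsilon(u),\varepsilon^2g_1^\varepsilon(u),\varepsilon^2g_2^\varepsilon(u))$ and put $g_0^\varepsilon:=g-g_1^\varepsilon-g_2^\varepsilon$. Then $y^\varepsilon(u)\to u$ uniformly on bounded sets as $\varepsilon\downarrow0$. Taking $u=0$ in (4.6) shows that each $g_j^\varepsilon$ is nonnegative. Thus $0\le g_j^\varepsilon\le g$ on any bounded set, for small $\varepsilon$.

Fix $u$ and $j\in\{0,1,2\}$. Use the objective if $j=0$, and an active constraint of the $j$th pair otherwise. Let $\varepsilon v^\varepsilon$ be the first two components of the corresponding gradient in (4.6), evaluated at $z(\varepsilon u)$. Its last two components tend to $(1,1)$, $(-1,0)$ or $(0,-1)$ for $j=0,1,2$, respectively. Dividing (4.6) by $\varepsilon^2$ gives
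$$g_j^\varepsilon(u')-g_j^\varepsilon(u)\ge\langle v^\varepsilon,y^\varepsilon(u')-y^\varepsilon(u)\rangle-o(1),$$
uniformly for bounded $u'$. The choice $u'=u+v^\varepsilon/\|v^\varepsilon\|$, for $v^\varepsilon\ne0$, shows that $v^\varepsilon$ is bounded.

Take pointwise limits along a fixed ultrafilter with $\varepsilon\downarrow0$. We obtain nonnegative functions $g_0,g_1,g_2$ with sum $g$. Each has a subgradient at every point, so each is convex. If $B_j(u)=0$, both constraints of the $j$th pair are active, and their gradients at $x(\varepsilon u)$ differ by $(2\varepsilon\nabla B_j(u),0)$. Since $\nabla h\to\mathrm{Id}$, we get, for $j=1,2$,
$$B_j(u)=0\ \Longrightarrow\ 2\nabla B_j(u)\in\partial g_j(u)-\partial g_j(u).\tag{4.7}$$

*Step 2: symmetrization.* Consider all triples of nonnegative convex functions on $\mathbb R^2$ that have sum $g$ and satisfy (4.7). They form a nonempty convex set, which is compact for locally uniform convergence. This set is invariant under the commuting maps $g_j\mapsto s^{-2}g_j(s\,\cdot)$, $s>0$. By the Markov–Kakutani fixed point theorem, it contains a triple that is positively homogeneous of degree $2$. The set is also invariant under the eight symmetries of the square $[-1,1]^2$. By averaging, we may assume that the triple has these symmetries too.

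*Step 3: contradiction.* Put $\theta:=g_1(1,1)$. By homogeneity, $\partial g_1(1,1)$ lies on the line $v_1+v_2=2\theta$. It is symmetric about $(\theta,\theta)$, and by (4.7) it contains two points differing by $(4,-4)$. Hence it contains $(\theta+2,\theta-2)$. The subgradient inequality at $(1,-1)$ and at $(1,0)$ gives
$$\theta\ge\theta-2(\theta-2),\qquad g_1(1,0)\ge\theta-(\theta-2).$$
So $g_1(1,1)\ge2$ and $g_1(1,0)\ge2$.

Rotation by $\pi/4$ exchanges $B_1$ and $B_2$ up to sign and normalizes the symmetry group of the square. The same argument therefore gives $g_2(\sqrt2,0)\ge2$, that is, $g_2(1,0)\ge1$. Consequently,
$$\tfrac52=g(1,0)\ge g_1(1,0)+g_2(1,0)\ge3,$$
which is impossible.

## 5 Concluding Remarks

Under RCRCQ, a tilt-stable program is a strongly convex program over a polyhedral cone in $C^{1,1}$ coordinates, and a strongly convex quadratic program in $C^1$ coordinates. This explains why the test and the exact bound in [7] have their polyhedral form. The explanation is not available through $C^2$-cone reducibility, which holds exactly when the linear system (3.8) is solvable and can fail for six constraints in three variables. Two questions remain open.

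1. Under MFCQ alone, which tilt-stable programs become strongly convex in a $C^{1,1}$ chart? Example 4.2 suggests a condition on decomposing the second-order model into convex summands.

2. If the constraints depend on a parameter and RCRCQ holds jointly, is there a polyhedral normal form whose chart is Lipschitz in the parameter?
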